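# Reweighted Nuclear Norm Identification of Stable Systems: Exact Order, Efficiency and Global Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—The reweighted nuclear norm heuristic fits a low-order model to $N$ input-output samples by locally minimizing a log-det surrogate for rank. We analyze it for a fixed stable multivariable system with sub-Gaussian output noise of any level. The input is persistently exciting and has no large periodogram peaks. The Hankel window is longer than $\sqrt N$, and the tuning depends only on $N$. With probability tending to one, every iterate from the third on is the response of a model of exactly the true order, and the iterates converge to the unique global minimizer of the log-det objective. They are asymptotically equivalent to the global least-squares estimate with known order, so under white Gaussian noise they attain the Cramér–Rao bound. For such noise, no tuning gives the unweighted heuristic this equivalence, and our range for the regularization parameter is sharp up to logarithmic factors.**

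## I. Introduction

### A. Background

Given inputs $u(t)\in\mathbb R^m$ and measurements $y_{\rm meas}(t)\in\mathbb R^p$ for $0\le t<N$, one seeks a model

$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t)\tag{1}$$

of low order that fits the data. A *response of order $n$* is an output of (1) with $x(t)\in\mathbb R^n$ and any initial state.

Let $H_r(v)$ be the block Hankel matrix with blocks $v(t+i)$, where $0\le i\le r$ and $0\le t<N-r$. Put $U=H_r(u)$, let the columns of $U^\perp$ be an orthonormal basis of $\ker U$, and define $\Phi(v)=H_r(v)U^\perp$. A response $y$ of order $n$ has $\operatorname{rank}\Phi(y)\le n$. Liu and Vandenberghe [3] therefore proposed the problem

$$\text{minimize}\quad \tfrac\lambda2\|y-y_{\rm meas}\|^2+\|\Phi(y)\|_*.\tag{2}$$

Mohan and Fazel [1], building on [2], introduced the *regularized reweighted nuclear norm heuristic* (RRNH). It starts with $W_1^0=I$, $W_2^0=I$ and computes

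$$y^{k+1}=\arg\min_y\ \tfrac\lambda2\|y-y_{\rm meas}\|^2+\|W_1^k\Phi(y)W_2^k\|_*.\tag{3}$$

If $L\Sigma R^T$ is the reduced SVD of $W_1^k\Phi(y^{k+1})W_2^k$, the next weights are

$$\begin{aligned}Y^{k+1}&=(W_1^k)^{-1}L\Sigma L^T(W_1^k)^{-1},& W_1^{k+1}&=(Y^{k+1}+\delta I)^{-1/2},\\ Z^{k+1}&=(W_2^k)^{-1}R\Sigma R^T(W_2^k)^{-1},& W_2^{k+1}&=(Z^{k+1}+\delta I)^{-1/2}.\end{aligned}\tag{4}$$

This is a local method for the nonconvex objective

$$J(y)=\tfrac\lambda2\|y-y_{\rm meas}\|^2+f(\Phi(y)),\qquad f(X)=\sum_i\log\big(1+\sigma_i(X)/\delta\big).\tag{5}$$

For the underlying log-det iteration, [1] establishes that cluster points are stationary and that successive differences vanish. Its experiments indicate that about four iterations reveal the order, and that a larger $\lambda$ calls for a smaller $\delta$. It leaves open whether a global minimum is reached, whether the order found is correct, and how $\delta$ should depend on $\lambda$.

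### B. Summary of results

We study these questions as $N\to\infty$, for sub-Gaussian output noise and inputs that satisfy Definition II.1.

The main result is Theorem V.4. For a fixed stable system, take for example $r=\lfloor N^{0.8}\rfloor$, $\lambda=N^{-0.4}$ and $\delta=N^{0.38}$. These values use neither the order nor the noise level. With probability tending to one:

- every iterate from the third on is a response of exactly the true order, with no thresholding of singular values;
- its transfer function is within $o(N^{-1/2})$ of the global least-squares estimate of that order;
- the whole sequence converges to the unique global minimizer of $J$.

With a nearly linear window, the first two conclusions also hold for the third iterate when some modes have only polylogarithmic total energy.

Theorem III.2 concerns the global minimizer alone and allows arbitrary poles. With a nearly linear window, its squared error is at most $n\operatorname{polylog}N$ for every response of order $n$ and polynomially bounded size. In contrast, (2) has squared error at least $\sqrt N/\operatorname{polylog}N$ on a first-order example, for every $\lambda$ (Proposition VI.2).

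Theorem VI.1 gives converses for white Gaussian noise. The solution of (2) is never efficient. If $\delta\ge N^{-O(1)}$, an efficient global minimizer of $J$ requires $N^{-1/2}\ll\lambda=O(r\log N/N)$ and $\delta\ll1/\lambda$. Theorem V.4 reaches each of these limits up to logarithmic factors.

### C. Related work

Nuclear norm identification is developed algorithmically in [3], [4]. Sun, Oymak and Fazel [5] bound the error of unweighted Hankel regularization of the impulse response. Other procedures are known to be efficient when the order is given [6], or to have finite-sample guarantees when it is not [7]. Our results concern the iteration (3)–(4) itself. To our knowledge, exact order recovery, efficiency and global convergence have not been proved for it before.

The principle that a few reweightings produce an oracle estimator comes from sparse regression [8], [9]. Global and local minimizers of concave penalties are compared in [10], [11], and Bach [12] proves rank consistency of an adaptive trace norm for unstructured matrices. These results do not cover (3). The operator $\Phi$ becomes ill-conditioned as $r$ grows, and its range does not meet the rank-$n$ matrices transversally. In addition, the weights (4) depend on all earlier iterates.

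Lemma IV.1 is a quantitative version of the fundamental lemma of [13]. Spectral norms of weighted Gaussian Hankel matrices are used in [14] much as in Lemma II.3. The standard matrix and probability inequalities that we use are in [15]–[17].

## II. The data matrix and the noise

### A. Assumptions and notation

We write $\|\cdot\|$ for the Euclidean norm of a sequence and the spectral norm of a matrix. The input is deterministic, may depend on $N$, and has $m\ge1$ components.

**Definition II.1.** *The input is* exciting *for the window $r$ if there are constants $c_1,c_2>0$, independent of $N$, such that for every real $\theta$ and every interval $I$ of sample times,*

$$H_{2r}(u)H_{2r}(u)^T\succeq c_1N\,\mathrm{Id},\qquad \|u\|^2\le c_2N,\qquad \Big\|\sum_{t\in I}u(t)e^{i\theta t}\Big\|^2\le c_2N\log N.\tag{6}$$

We assume (6) throughout. The Appendix verifies it for stationary Gaussian inputs.

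The data are $y_{\rm meas}=y_0+e$, where $\mathbb E\exp\langle e,v\rangle\le\exp(\sigma^2\|v\|^2/2)$ for all $v$ and a fixed $\sigma$. This includes coloured Gaussian noise with a bounded spectral density.

Put $\Lambda=N/r$ and $\kappa=1/(\lambda\delta)$. The positive results use the tuning

$$r\ge\sqrt N,\qquad \kappa\ge(\log N)^{c_0},\qquad \lambda\le\kappa^{-7}r/N,\tag{7}$$

where $c_0$ is a sufficiently large absolute constant. Note that (7) implies $\delta\ge\kappa^6\Lambda$.

The letter $c$ denotes positive constants that depend only on $m,p,\sigma,c_1,c_2$ and, from Section IV on, on $A,B,C,D,x(0)$. We write $a\lesssim b$ if $a\le c(\log N)^jb$ with an absolute exponent $j$. We take $c_0$ so large that each of the finitely many factors hidden below is $o(\kappa^{1/4})$. Throughout, $N$ is sufficiently large.

Finally, let $M=I+\Phi^*\Phi$ have eigenvalues $\mu_1\le\mu_2\le\cdots$, and define

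$$\|v\|_M^2=\|v\|^2+\|\Phi(v)\|_F^2,\qquad \|v\|_+=\|v\|+\|\Phi(v)\|_*,\qquad \|\hat v\|_\infty=\sup_\theta\Big\|\sum_tv(t)e^{i\theta t}\Big\|.$$

By Parseval's identity, both $\|v\|$ and $\|\Phi(v)\|$ are at most $\|\hat v\|_\infty$.

### B. Estimates

**Lemma II.2.** *For every $v$ there is a matrix $g_0\in\mathbb R^{p\times m}$ with $\|v-g_0u\|\lesssim\|\Phi(v)\|_F$. Moreover,*

$$\|\hat v\|_\infty^2\lesssim\Lambda\|v\|_M^2,\qquad \mu_j\gtrsim\min(j,r).\tag{8}$$

*Proof:* Extend $u$ by zero and write $(g\star u)(t)=\sum_{|k|\le r}g_ku(t+k)$. Block row $i$ of $H_r(v)$ is the restriction of $v$ to $I_i=[i,i+N-r-1]$. Its least-squares fit by the rows of $U$ is $g^i\star u$, where $g^i$ depends linearly on $v$ and is supported on $[-i,r-i]$. The squared residuals of these fits sum to $\|\Phi(v)\|_F^2$.

Let $I=\bigcap_iI_i$. By (6), every filter $h$ satisfies $\|h\star u\|_I^2\ge c_1N\|h\|^2$ and $\|h\star u\|^2\lesssim N\|h\|^2$. Let $g$ be the mean of the $g^i$. Then $N\|g\|^2\lesssim\|v\|^2$. Since the mean minimizes a sum of squared distances,

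$$c_1N\sum_i\|g^i-g\|^2\le\sum_i\|g^i\star u-v\|_I^2\le\|\Phi(v)\|_F^2.$$

Lag $k$ is absent from $|k|$ of the filters $g^i$. Time $t$ belongs to $n_t=\min(t+1,N-t,r+1)$ of the intervals $I_i$. With $w=v-g\star u$ we therefore obtain

$$N\sum_k|k|\,\|g_k\|_F^2+\sum_tn_t\|w(t)\|^2\lesssim\|\Phi(v)\|_F^2.\tag{9}$$

This proves the first claim.

By (6), $\|\hat v\|_\infty\lesssim\sqrt N\sum_k\|g_k\|+\sum_t\|w(t)\|$. The Cauchy–Schwarz inequality, (9) and $\sum_t1/n_t\lesssim\Lambda$ give the first bound in (8).

For $1\le j\le r$, impose $g_k=0$ for $|k|<j$ and $w(t)=0$ for $n_t<j$. These are at most $cj$ linear conditions, and under them (9) gives $j\|v\|^2\lesssim\|\Phi(v)\|_F^2$. The min-max principle gives the second bound. ■

**Lemma II.3.** *Let $r\ge\sqrt N$ and $\delta\ge1$, and fix an integer $h\in[1,r]$. With probability tending to one, $\|e\|\le c\sqrt N$ and, for all $v$,*

$$|\langle e,v\rangle|\lesssim\|v\|_+,\tag{10}$$

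$$|\langle e,v\rangle|\lesssim\sqrt h\,\|v\|+\sqrt{\Lambda/h}\,\|v\|_+,\tag{11}$$

$$|\langle e,v\rangle|\lesssim\sqrt{k\Lambda}\,(1+\|v\|)+k\delta\quad\text{if }\|v\|\le N\text{ and }k=1+f(\Phi(v)).\tag{12}$$

*Proof:* The bound on $\|e\|$ is standard. We use the fact that a random trigonometric polynomial of degree $N$, whose values are sub-Gaussian with variance proxy $V$, has expected supremum at most $c\sqrt{V\log N}$. We also use

$$|\langle Mg,v\rangle|\le\max(\|g\|,\|\Phi(g)\|)\,\|v\|_+\le\|\hat g\|_\infty\|v\|_+.\tag{13}$$

Markov's inequality converts the expectation bounds below into bounds in probability, at the cost of a logarithm.

Write $e=e'+e''$, where $e'$ is the projection on the first $r$ eigenvectors of $M$. Then $\mathbb E\|M^{-1}e'\|_M^2\le\sigma^2\sum_{j\le r}\mu_j^{-1}\lesssim1$. For $g=M^{-1}e''$, (8) gives $\mathbb E\|\hat g\|_\infty\lesssim\sqrt N/r\le1$. Now (13) yields (10).

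Next split after $h$ eigenvectors instead. Then $\mathbb E\|e'\|^2\le\sigma^2h$, and $g=M^{-1}e''$ has covariance proxy at most $\sigma^2\mu_h^{-1}M^{-1}$. The two bounds in (8) give $\mathbb E\|\hat g\|_\infty\lesssim\sqrt{\Lambda/h}$. This proves (11).

For (12), fix dyadic integers $k\le2N^2$ and $b\le2N$, and let

$$\mathcal K=\{v:\|v\|\le b,\ f(\Phi(v))\le k\}.$$

For $v\in\mathcal K$, at most $2k$ singular values of $\Phi(v)$ exceed $\delta$, and the others sum to at most $2k\delta$. Hence a difference $w$ of two points of $\mathcal K$ satisfies

$$\|w\|_+\le3\sqrt k\,\|w\|_M+4k\delta.\tag{14}$$

Let $g\sim N(0,M^{-1})$. The Gaussian process $w\mapsto\langle Mg,w\rangle$ has canonical metric $\|\cdot\|_M$, and $\mathbb E\|\hat g\|_\infty\lesssim\sqrt\Lambda$ by (8).

Consider the part of $\mathcal K$ within $M$-distance $d\ge\sqrt k\,\delta$ of one of its points. By (13) and (14), the expected supremum of the process there is $\lesssim\sqrt{k\Lambda}\,d$. Sudakov's inequality covers this part by balls of radius $d/2$ centred in $\mathcal K$, and the logarithm of their number is $\lesssim k\Lambda$.

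The diameter of $\mathcal K$ is polynomial in $N$. After $O(\log N)$ halvings we obtain a $\sqrt k\,\delta$-net in $\mathcal K$ whose log-cardinality is $\lesssim k\Lambda$. A union bound over the nets gives $|\langle e,v'\rangle|\lesssim\sqrt{k\Lambda}\,b$ at every net point $v'$. For $v\in\mathcal K$ and its nearest net point, (10) and (14) give $|\langle e,v-v'\rangle|\lesssim k\delta$. ■

## III. Global minimizers of the log-det objective

Write $|X|_l=(XX^T)^{1/2}$ and $|X|_r=(X^TX)^{1/2}$. A pair $Y,Z\succeq0$ defines the weighted norm

$$\|X\|_W=\|(Y+\delta I)^{-1/2}X(Z+\delta I)^{-1/2}\|_*.$$

The following fact underlies the log-det heuristic [2].

**Lemma III.1.** *Let $y^*$ minimize $J$, and put $X^*=\Phi(y^*)$. Then $y^*$ solves (3) for the weights $Y^*=|X^*|_l$ and $Z^*=|X^*|_r$.*

*Proof:* Suppose $\left[\begin{smallmatrix}Y&X\\X^T&Z\end{smallmatrix}\right]\succeq0$. Then $X=Y^{1/2}\Theta Z^{1/2}$ for some $\Theta$ with $\|\Theta\|\le1$. Horn's product inequalities and the convexity of $t\mapsto\log(1+e^t/\delta)$ give

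$$f(X)\le\tfrac12\log\det(I+Y/\delta)+\tfrac12\log\det(I+Z/\delta),$$

with equality at $(X^*,Y^*,Z^*)$. Bound the right side by its tangent at $(Y^*,Z^*)$ and minimize over $Y,Z$. The semidefinite representation of the nuclear norm gives $f(X)-f(X^*)\le\|X\|_W-\|X^*\|_W$. The claim now follows from $J(y)\ge J(y^*)$. ■

**Theorem III.2.** *Assume (6) and (7). With probability tending to one, for every sequence $y_0$, every global minimizer $y^*$ of $J$ satisfies*

$$\lambda\|y^*-y_0\|^2+f(\Phi(y^*-y_0))\le c\,\big(1+f(\Phi(y_0))\big).$$

*If $y_0$ is a response of order $n$, with any poles, then $f(\Phi(y_0))\le n\log(1+\sqrt N\|y_0\|)$.*

*Proof:* Put $v=y^*-y_0$ and $F=f(\Phi(y_0))$. By Rotfel'd's inequality $f$ is subadditive, so $f(\Phi(v))\le f(\Phi(y^*))+F$.

If $F\ge\lambda N$, the claim follows from $J(y^*)\le J(y_0)\le cF$. Otherwise the same comparison gives $\|v\|\le c\sqrt N$ and

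$$\tfrac\lambda2\|v\|^2+f(\Phi(v))\le\lambda\langle e,v\rangle+2F.$$

Both $\lambda\Lambda$ and $\lambda\delta$ are at most $1/\kappa$. Hence (12) gives

$$\lambda\langle e,v\rangle\le\tfrac\lambda4(1+\|v\|^2)+\tfrac12\big(1+f(\Phi(v))\big),$$

which proves the bound. The last statement follows from $\operatorname{rank}\Phi(y_0)\le n$ and $\delta\ge1$. ■

## IV. Models near the true system

Fix a minimal system $(A,B,C,D)$ of order $n\ge1$ and an initial state. Assume that $A$ has spectral radius less than one, and let $x(t)$ be the state trajectory. To allow weak modes, we take

$$y_0(t)=CSx(t)+Du(t),\tag{15}$$

where $S$ is invertible, commutes with $A$, satisfies $\|S\|\le1$, and may depend on $N$. A fixed system has $S=I$. No constant below depends on $S$.

Assume $r>n$. Let $z$ denote the forward shift and put $a(z)=\det(zI-A)$. Let $\Gamma$ have block rows $CA^i$, $0\le i\le r$, and put $\mathsf X=[x(0),\dots,x(N-r-1)]$.

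**Lemma IV.1.** *For all $\alpha\in\mathbb R^n$ and $\beta_0,\dots,\beta_{r+1}\in\mathbb R^m$,*

$$\sum_{t=0}^{N-r-2}\Big(\alpha^Tx(t)+\sum_j\beta_j^Tu(t+j)\Big)^2\ge cN\big(\|\alpha\|^2+\|\beta\|^2\big).$$

*Proof:* Filtering the sequence on the left by $a(z)$ produces $h(z)u$, where

$$h(z)=\alpha^T\operatorname{adj}(zI-A)B+a(z)\beta(z)^T.$$

The degree of $h$ is at most $2r$, so by (6) the left side is at least $cN\|h\|^2$.

The remainders of $z^j$ modulo $a$ decay geometrically. Thus the remainder $\alpha^T\operatorname{adj}(zI-A)B$ of $h$ has norm at most $c\|h\|$, and controllability gives $\|\alpha\|\le c\|h\|$. Since $a$ has no zero on the unit circle, we also get $\|\beta\|\le c\|h\|$. ■

It follows that $X_0=\Phi(y_0)=\Gamma S\mathsf XU^\perp$ has rank $n$. Let $L_0\Sigma_0R_0^T$ be its reduced SVD. Its extreme singular values $s=\sigma_n(X_0)$ and $s_1=\sigma_1(X_0)$ satisfy

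$$s\ge c\,\sigma_{\min}(S)\sqrt N,\qquad s_1\le c\sqrt N.\tag{16}$$

Put $P=I-L_0L_0^T$, $Q=I-R_0R_0^T$ and $\mathcal Nv=P\Phi(v)Q$. Let $\mathcal T$ be the space of sequences

$$C\xi(t)+\dot Cx(t)+\dot Du(t),\qquad \xi(t+1)=A\xi(t)+\dot Ax(t)+\dot Bu(t),$$

with arbitrary $\xi(0),\dot A,\dot B,\dot C,\dot D$. Because $S$ is invertible and commutes with $A$, this is the range of the derivative of the response with respect to the model parameters at (15).

Let $\Pi$ be the orthogonal projector onto $\mathcal T$. For white Gaussian noise of variance $\sigma^2$, the Cramér–Rao bound for estimating $y_0$ with known order is $\sigma^2\Pi$. This is the covariance of $\Pi e$.

**Definition IV.2.** *An estimate $\tilde y$ is* efficient *if $\|\tilde y-y_0-\Pi e\|\to0$ in probability.*

**Lemma IV.3.**

*(a) $\|L_0^T\Phi(v)\|_F\le c\|v\|$ for all $v$.*

*(b) Let $\pi$ be a fixed monic polynomial with all zeros in the open unit disc. If $\pi(z)v=b(z)u$ with $\deg b\le\deg\pi$, then $\|v\|_+\le c_\pi\|v\|$. This applies to $v\in\mathcal T$ with $\pi=a^2$.*

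*(c) $\mathcal N$ vanishes on $\mathcal T$, and for all $v$,*

$$\|v-\Pi v\|_M\lesssim\|\mathcal Nv\|_F,\qquad\|v-\Pi v\|_+\lesssim\|\mathcal Nv\|_*.$$

*Proof:* (a) We have $L_0=\Gamma T$ with $T$ and $T^{-1}$ bounded, and $\sum_i\|CA^i\|<\infty$. Each block row of $H_r(v)$ has Frobenius norm at most $\|v\|$.

(b) Divide $z^i$ by $\pi$. Modulo the rows of $U$, block row $i$ of $H_r(v)$ is then a combination of the first $\deg\pi$ block rows, with coefficients that decay geometrically in $i$. So $\Phi(v)$ has bounded rank and Frobenius norm at most $c_\pi\|v\|$. A sequence in $\mathcal T$ is the output of a system with state $(x,\xi)$, whose characteristic polynomial is $a^2$.

(c) The number $\eta=\|\mathcal Nv\|_F$ is the least value of $\|E\|_F$ among representations

$$H_r(v)=\Gamma\Xi+G\mathsf X+FU+E.\tag{17}$$

For $v\in\mathcal T$ one can take $E=0$.

For general $v$, take an optimal representation. Let $\xi(t)$ be the columns of $\Xi$, and let $G_i,E_i$ denote block rows. Equating the blocks $(i+1,t)$ and $(i,t+1)$ gives

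$$CA^i\big(\xi(t+1)-A\xi(t)\big)=(G_{i+1}-G_iA)x(t)+h_i(z)u(t)+E_{i+1}(t)-E_i(t+1),\tag{18}$$

where $\deg h_i\le r+1$. By observability, the equations with $i<n$ imply

$$\xi(t+1)-A\xi(t)=\dot Ax(t)+h(z)u(t)+\zeta(t),\qquad\|\zeta\|\le c\eta.$$

Write $h(z)=(zI-A)h'(z)+\dot B$ with $\deg h'\le r$. Replace $\xi$ by $\xi-h'(z)u$ and adjust $F$. This reduces $h$ to the constant $\dot B$.

Let $\tilde\xi$ solve the resulting recursion without $\zeta$, from the same initial value. Stability gives $\|\xi-\tilde\xi\|\le c\eta$. After subtracting $C\tilde\xi\in\mathcal T$ from $v$, we may therefore assume that $\Xi=0$ and $\|E\|_F\le c\eta$ in (17). After subtracting $G_0x\in\mathcal T$, we may also assume $G_0=0$.

Now (18) and Lemma IV.1 give $N\sum_i\|G_{i+1}-G_iA\|_F^2\le c\eta^2$. By stability $N\|G\|_F^2\le c\eta^2$, and hence $\|\Phi(v)\|_F\le c\eta$. Finally subtract the sequence $g_0u\in\mathcal T$ of Lemma II.2.

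We have shown that the original $v$ is within $M$-distance $\lesssim\eta$ of $\mathcal T$. By (b), $\Pi$ is bounded in the $M$-norm, which proves the first inequality. The second follows because $\Phi(w)-\mathcal Nw$ always has rank at most $2n$. ■

For the rest of this section assume (7) and $s\ge\kappa$. Let $X'$ have rank $n$, and define $P',Q',\mathcal N'$ from $X'$ as $P,Q,\mathcal N$ were defined from $X_0$. If $\|X'-X_0\|\lesssim1$, then $\|P'-P\|+\|Q'-Q\|\lesssim1/s$. Lemma IV.3 therefore gives

$$\|\mathcal Nv-\mathcal N'v\|_*\lesssim\|v\|_+/s,\qquad\|v\|_+\lesssim\|\Pi v\|+\|\mathcal N'v\|_*.\tag{19}$$

**Lemma IV.4.**

*(a) If $d=\|v\|+\sum_{i>n}\sigma_i(\Phi(y_0+v))$ is at most $s/\kappa$, then $\|v\|_+\lesssim d$.*

*(b) There is a map $\rho$ from $\{\tau\in\mathcal T:\|\tau\|_M<s/\sqrt\kappa\}$ to $\mathcal T^\perp$ with $\|\rho(\tau)\|_+\lesssim\|\tau\|^2/s$, such that the set $\mathcal M=\{y_0+\tau+\rho(\tau)\}$ has the following properties. Each $y\in\mathcal M$ is a response of order $n$ with $\operatorname{rank}\Phi(y)=n$. Every $y$ with $\operatorname{rank}\Phi(y)\le n$ and $\|y-y_0\|\le s/\kappa$ belongs to $\mathcal M$.*

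*(c) The transfer functions of $y,y'\in\mathcal M$ satisfy $\sqrt N\,\|G_y-G_{y'}\|_{H_\infty}\le c\|y-y'\|$.*

*Proof:* Partition matrices according to the singular subspaces of $X_0$. When $\Sigma_0+E_{11}$ is invertible, $X_0+E$ has rank $n$ exactly when

$$E_{22}=\mathcal R(E):=E_{21}(\Sigma_0+E_{11})^{-1}E_{12}.\tag{20}$$

(a) Let $X_0+E$ be a best rank-$n$ approximation of $\Phi(y_0+v)$, so that $\|E-\Phi(v)\|_*\le d$. Lemma IV.3(a) gives $\|E_{11}\|+\|E_{12}\|\le cd$. By (20), $\|\mathcal Nv\|_*\lesssim d+\|v\|_+/\kappa$. Now apply (19) with $X'=X_0$.

(b) By Lemma IV.3(c), the restriction of $\mathcal N$ to $\mathcal T^\perp$ has a left inverse $\mathcal N^\dagger$ of norm $\lesssim1$, from the Frobenius norm to the $M$-norm. The map $\rho\mapsto\mathcal N^\dagger\mathcal R(\Phi(\tau+\rho))$ sends the $M$-ball of radius $s/\sqrt\kappa$ into itself and has Lipschitz constant $\lesssim\kappa^{-1/2}$. Its unique fixed point $\rho(\tau)$ is real analytic in $\tau$ and satisfies $\|\rho(\tau)\|_M\lesssim\|\tau\|^2/s$. The last assertion of (b) follows from (a), (20) and uniqueness.

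It remains to show that the points of $\mathcal M$ are responses. For $y\in\mathcal M$, the matrix $\Gamma_y=\Phi(y)R_0\Sigma_0^{-1}$ is within $o(1)$ of $L_0$. Let $C_y$ be its first block. Let $A_y$ be the least-squares solution of the shift equation between its blocks $0,\dots,n-1$ and its blocks $1,\dots,n$. The pair $(C_y,A_y)$ is within $o(1)$ of $(CT,T^{-1}AT)$, so it is observable.

With this pair fixed, fit $B,D,x(0)$ to $y$ by least squares. The regressors are linearly independent. Indeed, by (6) a zero response has zero transfer function, and observability then forces $B$, $D$ and $x(0)$ to vanish. The residual of the fit is therefore analytic in $\tau$.

If $y$ is a response of order $n$, then $\Gamma_y$ is its observability matrix in some basis, so the residual is zero. The map from model parameters to $\Pi(y-y_0)$ is a submersion at (15). Hence the residual vanishes for all $\tau$ near zero, and by analyticity it vanishes on the whole ball.

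Thus every $y\in\mathcal M$ is a response of order $n$. The rank of $\Phi(y)$ is exactly $n$ because $\|\Phi(y)-X_0\|<s$. Since $\Phi(\rho(\tau))$ has rank at most $4n$, the bound on $\|\rho(\tau)\|_+$ follows.

(c) Write $G_y=b_y/a_y$, where $a_y$ is the characteristic polynomial of $A_y$ and is within $o(1)$ of $a$. Then

$$a_ya_{y'}(y-y')=(a_{y'}b_y-a_yb_{y'})u.$$

By (6), the polynomial on the right has norm at most $c\|y-y'\|/\sqrt N$. Divide by $a_ya_{y'}$. ■

## V. Convergence of the reweighted nuclear norm heuristic

### A. The weights

Two positive semidefinite matrices $F,F'$ are *within a factor $K$* if $K^{-1}F\preceq F'\preceq KF$. We call $(Y,Z)$ *$K$-adapted* to $X$ if $Y$ and $Z$ are within a factor $K$ of $|X|_l$ and $|X|_r$, respectively.

**Lemma V.1.**

*(a) $|X|_l+\delta I$ and $|X'|_l+\delta I$ are within a factor $1+\sqrt2\|X-X'\|_F/\delta$. The same holds for $|\cdot|_r$.*

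*(b) Let $X=\Phi(y^{k+1})$. If $Y^k+\delta I$ and $Z^k+\delta I$ are within a factor $K$ of $|X|_l+\delta I$ and $|X|_r+\delta I$, then $(Y^{k+1},Z^{k+1})$ is $K$-adapted to $X$.*

*Proof:* Part (a) follows from the Araki–Yamagami inequality $\||X|_l-|X'|_l\|_F\le\sqrt2\|X-X'\|_F$.

For (b), the update (4) can be written as

$$Y^{k+1}=(Y^k+\delta I)\ \#\ \big(X(Z^k+\delta I)^{-1}X^T\big),$$

where $\#$ is the matrix geometric mean. This mean is monotone and homogeneous of degree $1/2$ in each argument. The right side equals $|X|_l$ when $Y^k=|X|_l$ and $Z^k=|X|_r$. The argument for $Z^{k+1}$ is symmetric. ■

**Lemma V.2.** *Let $X'=\Phi(y')$ have rank $n$ and $\sigma_n(X')\ge s/2$. Let $y$ solve (3) with weights that are $K$-adapted to $\bar X$, where $\|\bar X-X'\|_F\le\eta\le s/4$. Then $w=y-y'$ satisfies*

$$\tfrac12\|w\|^2+\frac{\|\mathcal N'w\|_*}{\lambda(K\eta+\delta)}\le\langle y_{\rm meas}-y',w\rangle+\frac q\lambda\|w\|_+,\tag{21}$$

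*with $q=cK(1+\eta/\delta)/s+K\eta/\delta^2$. If $K=1$, one may instead take $q=c(1+\eta/\delta)^3/s$.*

*Proof:* We have $\|P'|\bar X|_l\|=\|P'\bar X\|\le\eta$. Hence $\|P'YP'\|\le K\eta$, and similarly $\|Q'ZQ'\|\le K\eta$.

Let $L\Sigma R^T$ be the reduced SVD of $W_1X'W_2$. For any $\Theta=P'\Theta Q'$ with $\|\Theta\|\le1$, the matrix

$$LR^T+W_1^{-1}\Theta W_2^{-1}/(K\eta+\delta)$$

is a subgradient of the nuclear norm at $W_1X'W_2$. Compare the objective of (3) at $y$ and $y'$, and maximize over $\Theta$. This gives (21) with $q=\|W_1L\|\,\|W_2R\|$.

Put $Y_\delta=Y+\delta I$. Then $\|W_1L\|^2$ is the maximum of $\|\xi\|^2$ subject to $\xi^TY_\delta\xi=1$ and $P'Y_\delta\xi=0$. Write $\xi_2=P'\xi$ and $\xi_1=\xi-\xi_2$. Lemma V.1(a) gives

$$\|\xi_1\|^2\le cK(1+\eta/\delta)/s.$$

Since $\delta\xi_2=-P'Y\xi$, we also have $\delta^2\|\xi_2\|^2\le\|P'YP'\|\le K\eta$.

If $K=1$, then

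$$\delta\|\xi_2\|^2\le\xi_2^TY_\delta\xi_2=-\xi_2^TY\xi_1\le\eta\|\xi_1\|\|\xi_2\|,$$

so $\|\xi_2\|\le(\eta/\delta)\|\xi_1\|$. The same estimates hold for $\|W_2R\|^2$, which gives both values of $q$. ■

### B. One iteration

Assume (7) and $\lambda s\ge\kappa^4$, so that $s\ge\kappa^5\delta$. By (16), $\lceil\kappa\Lambda\rceil\le r$. We work on the event of Lemma II.3 with $h=\lceil\kappa\Lambda\rceil$.

By (10) and Lemma IV.3(b), $\|\Pi e\|\lesssim1$. We can therefore define

$$y^\circ=y_0+\Pi e+\rho(\Pi e)\in\mathcal M.$$

**Proposition V.3.** *Let $y$ solve (3) with weights that are $K$-adapted to $\Phi(\bar y)$.*

*(a) If $K=1$ and $\|\bar y-y_0\|_+\lesssim1/\lambda$, then $\|y-y_0\|_+\le\delta/\kappa^4$.*

*(b) If $K\le\kappa^2$ and $\|\bar y-y_0\|_+\le\delta/\kappa^4$, then $y\in\mathcal M$ and $\|y-y^\circ\|_+\lesssim1/\kappa$.*

*Proof:* (a) Apply Lemma V.2 with $y'=y_0$ and $\eta\lesssim1/\lambda=\kappa\delta$. Then $q\lesssim\kappa^3/s\le\lambda/\kappa$. By (11) and (21),

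$$\|w\|^2+\|\mathcal Nw\|_*\lesssim\sqrt{\kappa\Lambda}\,\|w\|+\kappa^{-1/2}\|w\|_+.$$

Using (19) to absorb the last term, we get $\|w\|\lesssim\sqrt{\kappa\Lambda}$ and then $\|w\|_+\lesssim\kappa\Lambda$. This suffices, since $\kappa\Lambda\le\delta/\kappa^5$.

(b) Let $y'\in\mathcal M$ satisfy $\|y'-y_0\|_+\lesssim1$. Lemma V.2 applies with $\eta=2\delta/\kappa^4$. Here $K\eta\le\delta$ and $q\le c\lambda/\kappa$, so $w=y-y'$ satisfies

$$\tfrac12\|w\|^2+\tfrac\kappa2\|\mathcal N'w\|_*\le\langle y_{\rm meas}-y',w\rangle+\tfrac c\kappa\|w\|_+.\tag{22}$$

First take $y'=y^\circ$. Then $y_{\rm meas}-y'$ is orthogonal to $\mathcal T$. By (10), Lemma IV.3(c) and (19),

$$\langle y_{\rm meas}-y',w\rangle\lesssim\|w-\Pi w\|_+\lesssim\|\mathcal N'w\|_*+\|w\|_+/s.$$

Substituting this in (22) and using (19) gives $\|w\|^2+\kappa\|\mathcal N'w\|_*\lesssim\|w\|/\kappa$. Hence $\|y-y^\circ\|_+\lesssim1/\kappa$.

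Next take $y'=y_0+\tau+\rho(\tau)$ with $\tau=\Pi(y-y_0)$. This is allowed because $\|\tau\|\lesssim1$. Now $\Pi w=0$, so (22), (10) and (19) give

$$\kappa\|\mathcal N'w\|_*\lesssim\|w\|_+\lesssim\|\mathcal N'w\|_*.$$

This forces $w=0$, and therefore $y\in\mathcal M$. ■

### C. The main theorem

A *least-squares estimate* $y_{\rm LS}$ is a global minimizer of $\|y-y_{\rm meas}\|$ over all responses of order $n$, stable or not.

**Theorem V.4.** *Let $y_0$ be given by (15), and assume (6), (7) and $\lambda s\ge\kappa^4$. With probability tending to one, a least-squares estimate exists and the following statements hold.*

*(i) Let $y$ be an RRNH iterate $y^k$ with $3\le k\le\delta$, or a global minimizer of $J$. Then $\operatorname{rank}\Phi(y)=n$ and $y$ is a response of minimal order $n$. For every least-squares estimate,*

$$\|y-y_0-\Pi e\|+\|y-y_{\rm LS}\|+\sqrt N\,\|G_y-G_{y_{\rm LS}}\|_{H_\infty}\le\kappa^{-1/2}.$$

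*(ii) Suppose also that $s_1/s\le\delta/\kappa^5$, which is automatic when $S=I$. Then (i) holds for all $k\ge3$, the global minimizer of $J$ is unique, and $y^k$ converges to it geometrically.*

*Proof:* Write $X^k=\Phi(y^k)$.

*The iterates.* Put $v=y^1-y_0$. The subgradient inequality for the nuclear norm at $X_0$ and Lemma IV.3(a) give

$$\tfrac\lambda2\|v\|^2+\|\mathcal Nv\|_*\le c\|v\|+\lambda\langle e,v\rangle.$$

By (10) and (19), $\|v\|_+\lesssim1/\lambda$. The pair $(Y^1,Z^1)$ is $1$-adapted to $X^1$, so Proposition V.3(a) gives $\|y^2-y_0\|_+\le\delta/\kappa^4$.

By Lemma V.1, $(Y^k,Z^k)$ is $K_k$-adapted to $X^k$, where

$$K_1=1,\qquad K_{k+1}=K_k\big(1+\sqrt2\|X^{k+1}-X^k\|_F/\delta\big).$$

Thus $K_2\lesssim\kappa$, and Proposition V.3(b) applies to $y^3$. It continues to apply as long as $K_k\le\kappa^2$, and it gives $K_3\le2K_2$ and $K_{k+1}\le(1+1/\delta)K_k$ for $k\ge3$. Consequently, for $3\le k\le\delta$,

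$$y^k\in\mathcal M,\qquad\|y^k-y^\circ\|_+\lesssim1/\kappa.\tag{23}$$

*Global minimizers.* Let $y^*=y_0+v$ minimize $J$, and put $X^*=\Phi(y^*)$. Theorem III.2 gives $\|v\|\lesssim\lambda^{-1/2}$ and $f(\Phi(v))\lesssim1$. By Lemma IV.3(a), $\sigma_i(X^*)\ge\sigma_i(X_0)-c\|v\|$ for $i\le n$. Hence $J(y^*)\le J(y_0)$ and (12) imply

$$\sum_{i>n}\log\big(1+\sigma_i(X^*)/\delta\big)\le\lambda\langle e,v\rangle+c\|v\|/s\lesssim1/\kappa.$$

It follows that $\sum_{i>n}\sigma_i(X^*)\le\delta$, and Lemma IV.4(a) gives $\|v\|_+\lesssim1/\lambda$. By Lemma III.1 we may apply both parts of Proposition V.3 in turn, with $y=\bar y=y^*$. Thus $y^*$ also satisfies (23).

*Least squares.* Let $y_0+v$ be a point nearest to $y_{\rm meas}$ in the closed set $\{y:\operatorname{rank}\Phi(y)\le n\}$. Then $\|v\|^2\le2\langle e,v\rangle$ and $f(\Phi(v))\lesssim1$. By (12), $\|v\|\lesssim\sqrt\delta$, so the point belongs to $\mathcal M$. Therefore least-squares estimates exist and are exactly these nearest points.

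Write $v=\tau+\rho(\tau)$. Comparing its misfit with that of $y^\circ$ and using (10), we find

$$\|\tau-\Pi e\|^2\le2\langle e,\rho(\tau)-\rho(\Pi e)\rangle+\|\rho(\Pi e)\|^2\lesssim(1+\|\tau\|^2)/s.$$

Hence $\|y_{\rm LS}-y^\circ\|\lesssim s^{-1/2}\le1/\kappa$. Together with (23) and Lemma IV.4, this proves (i).

*Convergence.* Fix a global minimizer $y^*$, and let $Y^*,Z^*,W_1^*,W_2^*$ be its weights from Lemma III.1. Let $\Delta_k$ be the least number such that $Y^k+\delta I$ and $Z^k+\delta I$ are within a factor $e^{\Delta_k}$ of $Y^*+\delta I$ and $Z^*+\delta I$. This is the Thompson distance between the two pairs.

We prove by induction on $k\ge3$ that (23) holds, that the weights are $\kappa^2$-adapted to $X^k$, and that $e^{\Delta_k}\le\kappa^{3/2}$. The case $k=3$ follows from $K_3\lesssim\kappa$ and Lemma V.1(a). Assume these statements for $k$. By Proposition V.3(b), $y^{k+1}$ satisfies (23). Put

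$$X=X^{k+1},\qquad E=X-X^*,\qquad \epsilon=\|y^{k+1}-y^*\|/\sqrt{s\delta}.$$

We first bound two distances by $\epsilon$. Partition matrices according to the singular subspaces of $X^*$. Both $X$ and $X^*$ have rank $n$, so $\|E_{22}\|_*\le c\|E\|_F^2/s$, as in (20). By (19), $\|E\|_F\lesssim\|y^{k+1}-y^*\|$. The matrices $V=W_1^*XW_2^*$ and $V^*=W_1^*X^*W_2^*$ therefore satisfy

$$\|V-V^*\|_F\lesssim\frac{\|E\|_F}{\sqrt{s\delta}}+\frac{\|E\|_F^2}{s\delta}\lesssim\epsilon.\tag{24}$$

Similarly, $|X|_l-Y^*$ has norm at most $\sqrt2\|E\|_F$. Its $(2,2)$ block has norm at most $c\|E\|_F^2/s$, because $|X|_l\preceq XX^T/\sigma_n(X)$. The same holds on the right. So the Thompson distance $d$ between $(|X|_l+\delta I,|X|_r+\delta I)$ and $(Y^*+\delta I,Z^*+\delta I)$ satisfies $d\lesssim\epsilon$.

We next bound $\epsilon$ by $\Delta_k$. By polar decomposition, the $k$th weighted norm of any matrix $F$ equals $\|T_1W_1^*FW_2^*T_2\|_*$, where $T_1,T_2$ are positive definite with spectra in $[e^{-\Delta_k/2},e^{\Delta_k/2}]$.

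Write $\operatorname{sgn}(L\Sigma R^T)=LR^T$ for a reduced SVD. For two matrices of the same rank $n$, it is known [18] that

$$\|\operatorname{sgn}F-\operatorname{sgn}F'\|_F\le\frac{2\|F-F'\|_F}{\sigma_n(F)+\sigma_n(F')}.$$

Add the strong convexity inequalities for the two problems solved by $y^{k+1}$ and $y^*$, and bound the differences of norms by subgradients. Since $\sigma_n(V^*)\ge1/2$ and $\|V^*\|\le1$, we obtain

$$\lambda s\delta\,\epsilon^2\le\big\langle T_1\operatorname{sgn}(T_1V^*T_2)T_2-\operatorname{sgn}V,\ V^*-V\big\rangle\lesssim(\Delta_ke^{\Delta_k}+\epsilon)\,\epsilon.$$

As $\lambda s\delta=s/\kappa\ge\kappa$, it follows that

$$d\lesssim\epsilon\lesssim\kappa^{5/2}\Delta_k/s.\tag{25}$$

Finally, the addition of $\delta I$ supplies a contraction. By Lemma V.1(b), the new weights are $e^{\Delta_k+d}$-adapted to $X$, and $e^{\Delta_k+d}\le2\kappa^{3/2}\le\kappa^2$. Put $\gamma=\delta/(5\kappa^{3/2}s_1)$. For $0\le\varsigma\le2s_1$, the function $t\mapsto\log(e^t\varsigma+\delta)$ has derivative at most $1-\gamma$ on $|t|\le\Delta_k+d$. Therefore

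$$\Delta_{k+1}\le(1-\gamma)(\Delta_k+d)+d.$$

The hypothesis $s_1/s\le\delta/\kappa^5$ and (25) give $d\le\gamma\Delta_k/4$. Thus $\Delta_{k+1}\le(1-\gamma/2)\Delta_k$, which completes the induction.

By (25), $y^k\to y^*$ geometrically. Since $y^*$ was an arbitrary global minimizer, it is unique. ■

The example in Section I-B has $\kappa=N^{0.02}$ and meets the hypotheses for every fixed stable system.

To see the strength of the condition on $s$, take $r=\lfloor N/\log^2N\rfloor$, $\kappa=(\log N)^{c_0}$ and $\lambda=\kappa^{-7}r/N$. Let $A$ be diagonal and $S=\operatorname{diag}(1,\dots,1,\varepsilon)$. By (16), the third iterate finds the weak mode as soon as $\varepsilon^2N$ exceeds a fixed power of $\log N$. Suppose instead that $\varepsilon^2N$ stays bounded and the noise is white Gaussian. Then the data distributions with and without this mode have bounded Kullback–Leibler divergence, and no method distinguishes them consistently.

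## VI. The role of the weights and the parameters

In this section the noise is white Gaussian with variance $\sigma^2>0$. We assume (6) but not (7).

**Theorem VI.1.** *Let $y_0$ be given by (15) with $S=I$, and let $r>n$.*

*(a) No choice of $\lambda>0$, even one that depends on the data, makes the solution of (2) efficient.*

*(b) Let $\lambda,\delta>0$ be deterministic. If a global minimizer of $J$ is efficient, then*

$$\lambda\delta\to0,\qquad\lambda\sqrt N\to\infty,\qquad\lambda=O\Big(\frac rN\log\big(2+N/\delta\big)\Big).$$

*Proof:* Choose a constant $j>\dim\mathcal T$. The span of $\mathcal T$ and the sequences supported on the first $j$ samples contains a unit vector $v\perp\mathcal T$. Lemma IV.3(b), with $\pi=z^ja^2$, gives $\|\Phi(v)\|_*\le c$.

Let $y$ be efficient. Since $y_0\in\mathcal T$ and $\|y_0\|\le c\sqrt N$,

$$\langle y_{\rm meas}-y,v\rangle=\langle e,v\rangle+o_P(1),\qquad\langle y_{\rm meas}-y,y\rangle=o_P(\sqrt N).\tag{26}$$

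Here $\langle e,v\rangle\sim N(0,\sigma^2)$. By Lemma IV.3(a) and (16), $\|\Phi(y)\|\ge c\sqrt N$ with probability tending to one.

(a) Optimality in (2) means that $\lambda(y_{\rm meas}-y)=\Phi^*(\Theta)$, where $\|\Theta\|\le1$ and $\langle\Theta,\Phi(y)\rangle=\|\Phi(y)\|_*$. Pairing with $v$ and using (26) gives $\lambda=O_P(1)$. Pairing with $y$ then gives $\|\Phi(y)\|_*=o_P(\sqrt N)$, a contradiction.

(b) By Lemma III.1 the same optimality condition holds, now with $\|\Theta\|\le1/\delta$ and

$$\langle\Theta,\Phi(y)\rangle=\sum_i\frac{\sigma_i(\Phi(y))}{\sigma_i(\Phi(y))+\delta}.$$

Pairing with $v$ gives $\lambda\delta\,|\langle e,v\rangle+o_P(1)|\le c$. A Gaussian variable is unbounded, so $\lambda\delta\to0$. Pairing with $y$ gives $\lambda(\sqrt N+\delta)\to\infty$, and hence $\lambda\sqrt N\to\infty$.

Finally, with probability tending to one,

$$\tfrac14\lambda\sigma^2N\le J(y)\le J(y_{\rm meas})\le p(r+1)\log(1+cN/\delta).\qquad■$$

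The next result shows that Theorem III.2 has no counterpart for the unweighted heuristic.

**Proposition VI.2.** *Let $r\ge\sqrt N$, and let $y_0(t)$ equal a fixed nonzero vector for all $t$, so that $y_0$ is a response of order one. With probability tending to one, the solution $y$ of (2) satisfies $\|y-y_0\|^2\gtrsim\sqrt r$ for every $\lambda>0$.*

*Proof:* Put $T=\lfloor\sqrt r\rfloor$. We may assume $\|y-y_0\|\le\sigma\sqrt T/4$. Let $v$ be the restriction of $y_{\rm meas}-y$ to the first $T$ samples. With probability tending to one, the noise on these samples has norm at least $\sigma\sqrt T/2$, so $\|v\|\ge\sigma\sqrt T/4$. The optimality condition gives

$$\lambda\|v\|^2\le\|\Phi(v)\|_*\le T\|v\|.$$

Thus $\lambda\le c\sqrt T$.

The matrix $X_0=\Phi(y_0)$ has rank one, and (8) gives $\|X_0\|\gtrsim\sqrt{rN}$. Also $\|\Phi(y)-X_0\|\le\sqrt{r+1}\,\|y-y_0\|=o(\|X_0\|)$. The leading singular vectors of $\Phi(y)$ are therefore within $o(1)$ of those of $X_0$, so the subgradient $\Theta$ satisfies $\langle\Theta,X_0\rangle\ge\|X_0\|/2$.

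Pair the optimality condition with $y_0/\|y_0\|$. With probability tending to one, this gives $\lambda(1+\|y-y_0\|)\gtrsim\sqrt r$. Hence $\|y-y_0\|\gtrsim r^{1/4}$. ■

## VII. Conclusions

For a fixed stable system, an exciting input and the tuning of Theorem V.4, three convex problems suffice asymptotically to recover the exact order and the accuracy of global least squares. Further iterations converge to the global minimum of the log-det objective. Reweighting helps because it separates two effects that a single parameter controls in (2). The product $\lambda\delta$ governs the suppression of noise, while $\lambda\sqrt N$ governs the bias of the retained modes. This agrees with the observation in [1] that $\delta$ should decrease as $\lambda$ grows.

The results are asymptotic, and the powers of $\kappa$ have not been optimized. We have not determined the smallest useful $\delta$. For poles on or outside the unit circle, Theorem III.2 controls the global minimizer, but we do not claim that RRNH reaches it. Closed-loop data are not covered.

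## Appendix

*Gaussian inputs.* Let $u$ be centred, stationary, Gaussian and independent of $e$. Suppose its spectral density lies between two positive multiples of the identity, and let $r=o(N/\log N)$. We show that (6) holds with probability tending to one.

The energy bound is standard. A Gaussian tail bound, with a union bound over intervals and a frequency grid, bounds every squared Fourier sum over an interval $I$ by $c|I|\log N$.

Let $h$ be a unit-norm row filter of length $2r+1$. Then $\|hH_{2r}(u)\|^2$ is the energy of the filtered, zero-padded input, less two end pieces. Each end piece involves at most $2r$ input samples, so it is $O(r\log N)$ by the preceding bound.

The full energy has expectation at least $cN$. It is the quadratic form in $h$ of the block Toeplitz matrix with blocks $R_k=\sum_tu(t)u(t+k)^T$. Uniformly in $h$, its deviation from its expectation is at most

$$\sup_\theta\Big\|\sum_{|k|\le2r}(R_k-\mathbb ER_k)e^{ik\theta}\Big\|.$$

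Each entry is a centred Gaussian quadratic form whose matrix has Frobenius norm $O(\sqrt{Nr})$ and spectral norm $O(r)$. The Hanson–Wright inequality and a frequency grid bound the supremum by $O(\sqrt{Nr\log N}+r\log N)=o(N)$. This proves the first condition in (6).
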